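\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage{amsmath}

\newtheorem{fact}{Fact}
\newcommand{\rem}{\noindent{\sc \underline{Remark:} }}
\newcommand{\ip}{\noindent{\bf Input: }}
\newcommand{\op}{\noindent{\bf Output: }}
\newcommand{\E}{\mathrm{E}}
\newcommand{\barline}{\vspace{0.1in}\hrule\vspace{0.1in}}

\begin{document}

\title[Sorting with Spare Memory]{Sorting with Spare Memory in the Parallel External Memory Model and the Parallel Comparison Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether private memory beyond a processor's share of the input helps comparison-based sorting on the Parallel External Memory model (PEM). Let the input occupy $n$ blocks of size $B$, let each of $p\le n$ processors have $m$ blocks of memory, and let $h=n/p$. Deterministic algorithms gain nothing: for every $B$, their complexity is $\Theta(h\log n/\log\max\{2,\min\{m,h\}\})$ I/O rounds. Randomized algorithms can be faster. With concurrent writes and $B\le\log n/(\log\log n)^2$, their expected complexity is $\Theta(h\log n/\log\min\{m,h\log n\})$. With exclusive writes and constant $B$, it is this quantity plus $\Theta(\log n)$. In both cases the gain reaches a factor of $\Theta(\log\log n)$. With concurrent writes, randomization helps for some $m$ and $p$ whenever $B=o(\log n)$, whereas it cannot help when $B=\Omega(\log n)$. We also give tight bounds for a version of the Parallel Comparison Model in which processors remember keys.
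\end{abstract}

\keywords{external memory algorithms, parallel sorting, randomization, lower bounds}

\maketitle

\section{Introduction}

A parallel machine often has more private memory in total than its input needs. The excess can hold copies of the data, and copies can save communication. Matrix multiplication is the standard example \cite{ACS,SD}. The best known sorting algorithms make no such saving: their bounds stop improving once a processor can hold its share of the input. This paper shows that deterministic algorithms must behave this way, and that randomized algorithms need not.

\subsection{Models of Parallel Computation}

The Parallel External Memory model (PEM) \cite{Arge} has $p$ synchronous processors, each with a private memory of $M$ cells, and a shared memory divided into blocks of $B$ cells. In a read round every processor may read one block, and in a write round every processor may write one. Only these I/O rounds are counted. A CREW PEM allows concurrent reads of a block, but not concurrent writes. A CRCW PEM allows both, and an arbitrary one of the competing writes succeeds. A CREW PEM with $B=1$ and unlimited $M$ is the Local-memory PRAM (LPRAM) \cite{ACS}, with only its communication steps counted.

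In the Parallel Comparison Model (PCM) \cite{Valiant}, each processor makes one comparison per round, and everything else is free. We also consider a variant that we call {\em PCM with memory}. Here each processor is handed one key per round, and compares it with all the keys it was handed earlier. Again everything else is free.

For an input of $N$ keys, we write
\[
n=\frac NB,\qquad m=\frac MB,\qquad h=\frac np,\qquad
d=\max\{2,\min\{m,h\}\},\qquad r=\min\{m,\,h\log n\}.
\]
Thus $h$ is the number of input blocks per processor, and there is spare memory when $m>h$.

\subsection{Sorting}

\subsubsection{On PRAM and related models}

The AKS network \cite{AKS} and Cole's merge sort \cite{Cole} sort $n$ keys in $O(\log n)$ time with $n$ processors. On PCM with $\alpha n$ processors, $1\le\alpha\le n$, sorting takes $\Theta(\log n/\log(1+\alpha))$ rounds \cite{AAV}. Alon and Azar \cite{AA} and Boppana \cite{Boppana} proved that randomization does not improve this bound, although it saves a polylogarithmic factor in comparisons when the number of rounds is fixed \cite{AAV}. Meyer auf der Heide and Wigderson \cite{MW} studied a stronger model in which a processor merges two whole sorted sets in one step.

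For comparison-based sorting on the LPRAM, Aggarwal, Chandra and Snir \cite{ACS} gave upper and lower bounds of $\Theta(n\log n/(p\log(1+n/p)))$ communication steps. Bounds of the same form for the bulk-synchronous model are due to Goodrich \cite{Goodrich} and to Scquizzato and Silvestri \cite{SS}.

\subsubsection{On PEM}

Arge et al.~\cite{Arge} gave the first PEM sorting algorithms. Greiner \cite{Greiner} extended their merge sort to run in $O(h\log n/\log d)$ rounds for all $p\le n$. To our knowledge no better bound has been known, even with randomization. Greiner also showed that permuting takes $\Omega(\min\{hB,\,h\log n/\log d\})$ rounds; see also Jacob, Lieber and Sitchinava \cite{JLS}. This matches his upper bound when $B=\Omega(\log n)$, but says little for small blocks.

Sajith, Panda and Senko \cite{SPS} study sorting in $O(\log n)$ rounds with $p\ge n$ processors on a CREW PEM. They compare this with the lower bound $\Omega(h\log_m n+\log n)$ that follows from \cite{AV,Arge}, and leave the gap open. That lower bound would allow $O(\log n)$ rounds with only $n/\log m$ processors. Such an algorithm would have to use memories much larger than the $\log m$ blocks that fall to each processor. This suggests our question: {\em can spare memory replace processors, and does the answer depend on randomization?}

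\subsubsection{Techniques taken from earlier work}

Our algorithms stream keys past randomly sampled splitters, as Flashsort \cite{RV} does. We use two-phase random routing \cite{VB}, a delay-sequence argument \cite{Upfal}, and the packing of short integers into words \cite{AH}. Our deterministic lower bound uses an adversary that splits the keys into independent sets, as in \cite{AAV}. Our randomized lower bound adapts the counting argument of \cite{AV}. The terms {\em stratify}, {\em sparse} and {\em compact} follow \cite{SPS}.

\subsection{Our Results}

All the results concern comparison-based sorting. Those on PEM assume that $p\le n$ and that $m$ is at least a suitable constant. Randomized bounds are on the expected number of rounds.

\begin{enumerate}
\item Deterministic sorting on CREW or CRCW PEM needs $\Omega(h\log n/\log d)$ rounds, for every $B$. Hence Greiner's bound is optimal for deterministic algorithms.

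\item On a CRCW PEM with $B\le\log n/(\log\log n)^2$, randomized sorting takes $\Theta(h\log n/\log r)$ rounds. In particular, with $p=n$ and $m\ge\log n$ it takes $\Theta(\log n/\log\log n)$ rounds, against $\Theta(\log n)$ deterministically. For these $p$ and $m$, an unbounded gain remains whenever $B=o(\log n)$.

\item On a CREW PEM with $B=O(1)$, randomized sorting takes $\Theta(\log n+h\log n/\log r)$ rounds. So $O(\log n)$ rounds require $\Theta(n/\log\min\{m,\log n\})$ processors with randomization, and $\Theta(n)$ without it.

\item On PCM with memory, with $\alpha n$ processors and $1\le\alpha\le n$, sorting $n$ keys takes $\Theta(\log n/\log(1+\alpha))$ rounds deterministically and $\Theta(\log n/\log(\alpha\log n))$ rounds with randomization.
\end{enumerate}

For $B=1$ and unlimited memory, the bound in (1) is the LPRAM bound of \cite{ACS}. The algorithms behind (2) and (3) are the main contribution. They show that this bound fails for randomized algorithms when $p=n/(\log n)^{o(1)}$ and $p=o(n)$, and with concurrent writes also when $p=\Theta(n)$.

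\subsection{Organization of this paper}

Section~\ref{sec:prelim} fixes conventions and states the known results that we use. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:scheme} describes the scheme common to our two algorithms. Sections~\ref{sec:crcw} and~\ref{sec:crew} implement it on CRCW and CREW PEM. Section~\ref{sec:pcm} treats PCM with memory, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base 2, and $[f]=\{0,\ldots,f-1\}$. We assume that $n\ge4$ and $m$ are integers, and that $m$ is at least a suitable absolute constant. Unless stated otherwise, $p\le n$.

Keys are distinct, and can only be copied and compared. A cell holds a {\em record}, which consists of at most one key and $O(1)$ integers of $O(\log N)$ bits. A write replaces a whole block. Internal computation is free, and tables that depend only on $N,M,B,p$ are part of the program. A randomized algorithm may draw uniformly random integers. It must always give the correct output, and its cost is its expected number of rounds on a worst-case input.

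An array is {\em compact} if it fills consecutive cells, and {\em sparse} if it uses one cell per block. The input and the output are compact. Converting $O(N)$ records between the two forms takes $O(hB)$ rounds. A PRAM algorithm runs on sparse arrays in $O(1)$ rounds per step.

A {\em stratification} is a partition of the keys into a sequence of sets, called {\em strata}, such that each key is smaller than all the keys of later strata.

\begin{fact}[\cite{Greiner}; see {\cite[Lemma 19]{JLS}}]
\label{f:sort}
A deterministic CREW PEM with $p\le n$ sorts in $O(h\log n/\log d)$ rounds.
\end{fact}

\begin{fact}[\cite{Greiner}; see {\cite[Lemma 3]{JLS}}]
\label{f:perm}
For at least half of all permutations, moving $N$ indivisible keys according to the permutation takes $\Omega(\min\{hB,\,h\log n/\log d\})$ rounds on a CREW PEM, even with a program tailored to that permutation.
\end{fact}

\begin{fact}[\cite{DKR}]
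\label{f:or}
A randomized CREW PRAM needs $\Omega(\log n)$ steps to compute the OR of $n$ bits with bounded error, whatever the number of processors, their power and the cell size.
\end{fact}

\begin{fact}[\cite{AKS,BS}]
\label{f:aks}
There is a sorting network on $k$ wires of depth $O(\log k)$. It also sorts $k$ sorted lists of equal length, if each comparator merges its two lists and splits the result into halves.
\end{fact}

\begin{fact}
\label{f:crcw}
A CRCW PRAM with $p$ processors can do the following, with probability $1-o(1)$ in (b) and (c).
\begin{itemize}
\item[(a)] Find the prefix sums of $k$ integers of $O(\log k)$ bits in $O(k/p+\log k/\log\log k)$ time \cite{CV}.
\item[(b)] Given $k$ records with labels in $[k]$, place them in $O(k)$ cells so that records with equal labels are separated only by empty cells, in $O(k/p+\log^*k)$ time \cite{BH}.
\item[(c)] If $p=\alpha k$ with $2\le\alpha\le k$, place $k$ keys in sorted order in $O(k)$ cells in $O(\log k/\log\alpha)$ time \cite{HR}.
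\end{itemize}
\end{fact}

After (b), prefix sums remove the empty cells, count each label and give each record its rank. So $k$ records can be sorted by labels in $[k]$ within the time bound of (a).

\section{Lower Bounds}
\label{sec:lower}

Let $\mathcal Y_0$ be the stratification whose $i$-th stratum consists of the $i$-th key of every input block. It has $B$ strata of size $n$, and $(n!)^B$ orders are consistent with it. In both lemmas below, we allow every processor to learn the outcome of every comparison for free.

\subsection{Randomized algorithms}

\begin{lemma}
\label{lem:randlb}
Randomized sorting needs $\Omega(h\log n/\log r)$ rounds on a CRCW PEM, and $\Omega(\log n+h\log n/\log r)$ rounds on a CREW PEM.
\end{lemma}

\begin{proof}
Let $T$ be twice the cost of the algorithm. We can fix the random choices, and a rule for write conflicts, so that at least half of the orders consistent with $\mathcal Y_0$ are sorted within $T$ rounds. After each read, reveal the order of all the keys in the reader's memory. Then the order within each block and each memory is always known.

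In the first $T$ rounds a memory holds at most $\mu B$ distinct keys, where $\mu=\min\{m,T\}$. A read therefore has at most $\binom{\mu B+B}{B}\le(e(\mu+1))^B$ outcomes. Hence
\[
pTB\log(e(\mu+1))\ge B\log n!-1.
\]
If $T\ge h\log n$, there is nothing to prove. Otherwise $\mu\le r$, and the first bound follows.

For the second bound, place one bit in each input block, and take the pairs (bit, position) as keys. The last key of the output gives the OR of the bits. Stop the algorithm after three times its cost, regard each block as a cell, and apply Fact~\ref{f:or}.
\end{proof}

\subsection{Deterministic algorithms}

An adversary can make remembered keys nearly useless. It maintains a stratification in which a newly read key shares its stratum with at most one remembered key.

\begin{lemma}
\label{lem:detlb}
For every $p\ge1$, including $p>n$, and even with unlimited private memories, deterministic sorting on a CRCW PEM needs at least
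\[
\frac{\log n}{\log(1+1/h)+h^{-1}\log(1+h)}
\]
rounds.
\end{lemma}

\begin{proof}
The adversary starts with $\mathcal Y_0$ and refines it. It maintains the following invariant: no block contains two different keys of one stratum, and no processor has read two different keys of one stratum. All comparisons can then be answered from the stratification. A write preserves the invariant, because the block comes from a single processor.

Consider a read round. Join two different keys of the same stratum by an edge if some processor is about to read one of them and has read the other before. By the invariant, each of the at most $pB$ key transfers creates at most one edge. So there are at most $pB=N/h$ edges.

Colour the keys one at a time, giving each the least colour in $\{0,1,2,\ldots\}$ that its neighbours do not yet have. The colour of a key is at most the number of its neighbours coloured before it. Thus the colours sum to at most $N/h$. Split every stratum $Y$ into its colour classes $Y_0,Y_1,\ldots$, in that order. This restores the invariant.

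Let $\Phi=\sum_Y|Y|\log|Y|$ and $\theta=1/(1+h)$. Apply Gibbs' inequality with the distribution $(1-\theta)\theta^i$, $i\ge0$. The round decreases $\Phi$ by
\[
\sum_Y\sum_i|Y_i|\log\frac{|Y|}{|Y_i|}
\le\sum_Y\sum_i|Y_i|\log\frac1{(1-\theta)\theta^i}
\le N\log\left(1+\frac1h\right)+\frac Nh\log(1+h).
\]
Initially $\Phi=N\log n$. All orders consistent with the final stratification give the same execution, so its strata must be singletons. Hence $\Phi=0$ at the end.
\end{proof}

For $h\ge1$, the bound of Lemma~\ref{lem:detlb} is at least $h\log n/\log(e(1+h))$. Lemma~\ref{lem:randlb} gives $\Omega(h\log n/\log m)$, since $r\le m$. Together with Fact~\ref{f:sort}, these prove the following.

\begin{theorem}
\label{th:det}
For every $B$ and every $p\le n$, deterministic comparison-based sorting takes $\Theta(h\log n/\log d)$ I/O rounds, on both CREW and CRCW PEM.
\end{theorem}

\section{Procedure Stream\_and\_Stratify}
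\label{sec:scheme}

This section gives the outline shared by our two algorithms. Put $\varphi=\sqrt{(\log n)/B}$ on a CRCW PEM, and $\varphi=h/B$ on a CREW PEM. Our aim is to sort in
\begin{equation}
\label{eq:goal}
O\left(\frac{h\log n}{\log\min\{r,\,d\,2^\varphi\}}\right)
\end{equation}
expected rounds.

Let $f$ be the largest power of two not exceeding $\min\{m^{1/4},(\log n)^{1/4},2^\varphi\}$. Since $r\le d\min\{m,\log n\}$, we have $\min\{r,d\,2^\varphi\}\le d(2f)^4$. Fix a large constant $f_0$. If $f\le\max\{f_0,h\}$, then $f\le\max\{f_0,d\}$, and Fact~\ref{f:sort} already gives (\ref{eq:goal}). We may therefore assume that
\begin{equation}
\label{eq:assume}
\max\{f_0,h\}<f\le(\log n)^{1/4},\qquad m\ge f^4,\qquad\log f\le\varphi.
\end{equation}
Now $d\le f$, so it is enough to sort in $O(h\log n/\log f)$ rounds. On either model, (\ref{eq:assume}) implies that $n$ is large and that $B\le\log n$.

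Each implementation chooses a depth $D=\Theta(\log n/\log f)$ with $q=f^D\le p$. Given {\em splitters} $z_1\le\cdots\le z_{q-1}$, let $\delta(x)$ be the number of splitters smaller than the key $x$. The keys with equal $\delta$ form the strata of a stratification. Write $\delta(x)$ as $\delta_1\cdots\delta_D$ in base $f$. A {\em node} is a string $u$ of fewer than $D$ digits. The splitters of $u$ are the $f-1$ splitters whose indices have the form $uc0\cdots0$ with $1\le c<f$. If $u$ is a prefix of $\delta(x)$, then comparing $x$ with the splitters of $u$ gives the next digit.

\barline
\noindent{\bf Procedure {\sc Stream\_and\_Stratify}}

\ip A compact array of $N$ keys, with parameters satisfying (\ref{eq:assume}).

\op The keys in sorted order, or a report of failure.

\begin{description}
\item[Step 1:] Sort a random sample, and take evenly spaced splitters from it.
\item[Step 2:] Assign one or more nodes to each processor. The processor reads their splitters and keeps them.
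\item[Step 3:] Stream the keys through the processors, finding one digit of $\delta$ at each visit. Arrange the keys in a compact array in order of $\delta$.
\item[Step 4:] If some stratum has more than $3N/q$ keys, fail. Otherwise, sort the strata.
\end{description}
\barline

\rem A processor keeps its nodes throughout Step~3, so it pays for its splitters once. If all the keys descended the tree together, only a $1/D$ fraction of the processors would be busy at a time. The keys are therefore released gradually. A further difficulty is that the keys of a block need different nodes after one visit, so the blocks must be rebuilt continually.

\begin{lemma}
\label{lem:finish}
The sorting in Step~4 takes $O(h\log(2n/q))$ rounds on a CREW PEM.
\end{lemma}

\begin{proof}
Let $b=\lceil3n/q\rceil$; note that $b\ge3h$. Cut the array into windows of $2b$ blocks, and sort each with $\Theta(b/h)$ processors by Fact~\ref{f:sort}. Repeat with the windows shifted by $b$ blocks. Every stratum lies inside a window in one of the two passes. Sorting a window keeps each stratum in its cells, and keeps a sorted stratum sorted.
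\end{proof}

We shall show that a call succeeds within $O(hD)$ rounds with probability at least $1/2$. Each part of the call is stopped at its time bound, and the call fails if that part is unfinished. Failure is detected by an OR, which fits in $O(hD)$ rounds on either model. Repeating until success then gives (\ref{eq:goal}).

\section{Sorting on CRCW PEM}
\label{sec:crcw}

Here (\ref{eq:assume}) gives $B\log^2f\le\log n$. We may assume that $B$ is a power of two, by using only $2^{\lfloor\log B\rfloor}$ cells of each block. The conversion takes $O(hB)$ rounds. It changes $n$ and $h$ by at most a factor of two, which the estimates below absorb.

Let $D$ be the largest integer with $f^{D+2B}\le n/\log^{11}n$. Then $D=\Theta(\log n/\log f)$ and $q\le p$. Moreover,
\begin{equation}
\label{eq:small}
B\log f,\qquad f,\qquad\log n/\log\log n,\qquad\log(n/q)\qquad\mbox{are all }O(D).
\end{equation}
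We put $\eta=\log^{-2}n$.

\subsection{Choosing the splitters}

First permute the input at random. Give the keys independent uniform labels in $[N]$, sort by label, and shuffle each run of equal labels sequentially. A processor handles the runs that begin in its $O(hB)$ cells. With probability $1-o(1)$ all the runs have length $O(\log n/\log\log n)$, so this takes $O(hD)$ rounds. The resulting order is uniformly random. As keys are only compared, we may analyse the rest as if they were independent uniform reals in $[0,1]$.

Let $s=\lceil\log^8n\rceil$. The first $sq-1\le2n/\log^3n$ keys form the sample. There are at least $\log n$ processors per sample key, so Fact~\ref{f:crcw} sorts the sample in $O(D)$ rounds. Let $z_i$ be the sample key of rank $is$.

The splitters cut $[0,1]$ into $q$ intervals. The length of each is distributed as the $s$-th smallest of $sq-1$ uniform reals. By Chernoff's bound, with probability $1-o(1)$ all the lengths lie within $(1\pm\log^{-3}n)/q$. Fix such a sample. By Chernoff's bound again, with probability $1-o(1)$ no stratum has more than $3N/q$ keys.

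Suppose that we have adaptively found some prefix of $\delta(x)$ for each key $x$ outside the sample. Conditioned on these prefixes, the keys are independent, and each is uniform on the interval that its prefix determines. Since $B\le\log n$, we get the following property.
\begin{quote}
$(*)$ The next digits of different keys are independent. Any $B$ keys have $B$ prescribed next digits with probability $(1\pm O(\eta))f^{-B}$.
\end{quote}

\subsection{Packets and their types}

A {\em packet} of level $j$ is a block of $B$ keys, each carrying the first $j$ digits of its $\delta$. Its {\em type} is the vector $v=(v_0,\ldots,v_{B-1})$ of these prefixes. Only packets of the following restricted types will occur:
\begin{quote}
for $0\le k<j$, digit number $j-k$ of $v_i$ depends only on $\lfloor i/2^k\rfloor$.
\end{quote}
From now on, a type of level $j$ means such a vector. It is specified by $\lceil B/2^k\rceil$ {\em free digits} for each $k<j$. The number $\tau_j$ of these types is thus a power of two, and $\tau_j\le f^{j+2B}\le n/\log^{11}n$.

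Let $(x_0,\ldots,x_{B-1})$ and $(y_0,\ldots,y_{B-1})$ be packets of the same type $v$. To {\em advance} them, form the sequence $x_0,y_0,x_1,y_1,\ldots$, cut it into two packets, and find the next digit of every key. Half number $\varepsilon\in\{0,1\}$ then has the prefixes
\begin{equation}
\label{eq:type}
v'_i=v_{\lfloor(i+\varepsilon B)/2\rfloor}\,c_i,\qquad0\le i<B,
\end{equation}
where $c\in[f]^B$ is the vector of its new digits.

\begin{lemma}
\label{lem:types}
If $v$ is a type of level $j$, then $v'$ is a type of level $j+1$. For each type $v'$ of level $j+1$, the set $A(v')$ of pairs $(v,\varepsilon)$ that can produce it has size $2f^B\tau_j/\tau_{j+1}$.
\end{lemma}

\begin{proof}
Fix $\varepsilon$, and let $k<j$. Digit number $j-k$ of $v'_i$ is the free digit of $v$ indexed by $k$ and $\lfloor(i+\varepsilon B)/2^{k+1}\rfloor$. As $B$ is a power of two, this index differs from $\lfloor i/2^{k+1}\rfloor$ by an amount independent of $i$. Hence $v'$ is a type, and its free digits are those of $c$ together with distinct free digits of $v$. The map $(v,c)\mapsto v'$ is therefore a projection onto a set of coordinates. Each $v'$ has $f^B\tau_j/\tau_{j+1}$ preimages, all with the same $c$.
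\end{proof}

\subsection{Streaming the packets}

Let $R$ be the power of two in $[n/D,2n/D)$. For $j<D$, give each type of level $j$ a set of $S_j=R/\tau_j\ge\log^{10}n$ {\em mailboxes}. There are $DR<2n$ mailboxes in all. Divide the mailboxes of each type into groups whose size is the power of two in $[2h,4h)$. Each group gets its own processor as {\em server}.

In Step~2, one processor per node first copies the splitters of that node into $\lceil f/B\rceil$ blocks. A server of type $v$ then reads the splitters of $v_0,\ldots,v_{B-1}$. This takes $O(f+B)$ rounds, and the splitters occupy at most $f$ blocks of its memory.

Step~3 uses {\em dummy} keys, which have no value and draw each new digit uniformly at random. They too satisfy $(*)$. The keys outside the sample are put into at most $n$ packets of level 0, the last being filled up with dummy keys.

\barline
\noindent{\bf Procedure {\sc Stream}}

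\noindent For each $j<D$, create $S_j$ dummy packets of every type of level $j$. Then perform $11D$ phases, each as follows.
\begin{description}
\item[Pick:] Every created or released packet of level less than $D$ picks a uniformly random mailbox of its type.
\item[Serve:] If exactly two packets picked a mailbox, its server advances them.
\item[Release:] Release $\lceil R/e\rceil$ packets of level 0. Use the input packets first, and dummy packets when these run out.
\end{description}
\barline

The $O(n)$ packets occupy fixed blocks, called slots, and each processor looks after $O(h)$ slots. A mailbox consists of three sparse cells. The slot numbers of all the packets that picked it are written to the first cell. Those that do not survive there are written to the second cell, and those that fail again to the third. Exactly two packets picked the mailbox if and only if the second cell is occupied and the third is empty. The server takes the two packets in order of slot number, and writes the results back to the same slots. It clears its mailboxes after every phase. A phase thus takes $O(h)$ rounds.

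The purpose of the dummy packets is to keep the number of packets per mailbox close to one. For a type $v$ of level $j<D$, let $\rho_v$ be the current number of packets of type $v$, divided by $S_j$.

\begin{lemma}
\label{lem:steady}
With probability $1-o(1)$, all the $\rho_v$ stay in $[1/2,3/2]$ throughout Procedure {\sc Stream}.
\end{lemma}

\begin{proof}
Let $g(\rho)=\rho^2e^{-\rho}$. On $[1/2,3/2]$ we have $0<g'<1$, so both $g(\rho)$ and $\rho-g(\rho)$ are increasing. Condition on the history before a phase, and suppose that $|\rho_v-1|\le a\le1/2$ for all $v$.

Let $v$ have level $j$, and put $S=S_j$ and $X=\rho_vS$. Let $Y_v$ be the number of pairs of type $v$ that advance in this phase. Then
\[
\E Y_v=S\binom X2S^{-2}(1-1/S)^{X-2}=\tfrac12Sg(\rho_v)+O(1).
\]
Changing one pick changes $Y_v$ by at most 2. By McDiarmid's inequality, $2Y_v/S=g(\rho_v)\pm O(\eta)$, except with probability $\exp(-\Omega(\eta^2S))=\exp(-\Omega(\log^6n))$.

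Now condition on the picks as well, and let $v'$ have level $j+1<D$. By $(*)$, the number of new packets of type $v'$ is a sum of independent indicators. By Lemma~\ref{lem:types}, its mean is
\[
(1\pm O(\eta))f^{-B}\sum_{(v,\varepsilon)\in A(v')}Y_v
=(1\pm O(\eta))\frac{S_{j+1}}{|A(v')|}\sum_{(v,\varepsilon)\in A(v')}\frac{2Y_v}{S_j}.
\]
This mean is $O(S_{j+1})$. By Chernoff's bound, the number is within $\eta S_{j+1}$ of its mean, except with probability $\exp(-\Omega(\log^6n))$. The new value of $\rho_{v'}$ is therefore
\[
\rho_{v'}-g(\rho_{v'})+\frac1{|A(v')|}\sum_{(v,\varepsilon)\in A(v')}g(\rho_v)\pm C\eta,
\]
for an absolute constant $C$. For the single type of level 0, the same formula holds with the average replaced by $g(1)=1/e$.

By monotonicity, the new value lies in $[1-a-C\eta,\,1+a+C\eta]$. Initially $a=0$, and $11DC\eta\le1/2$. A union bound over all phases and types completes the proof.
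\end{proof}

While the conclusion of Lemma~\ref{lem:steady} holds, a packet of level less than $D$ advances in a given phase with conditional probability
\[
(X-1)S^{-1}(1-1/S)^{X-2}=\rho_ve^{-\rho_v}-o(1)\ge1/4.
\]
Every input packet is released in the first $3D$ phases. Consider one of its keys during the last $8D$ phases. The probability that the conclusion of the lemma holds throughout, and yet the key does not reach level $D$, is at most
\[
\Pr[\mathrm{Bin}(8D,1/4)<D]\le e^{-D/4}.
\]
Since $Ne^{-D/4}=o(n/\log^3n)$, with probability $1-o(1)$ at most $n/\log^3n$ input keys are left unfinished. If more are left, the call fails.

Collect the unfinished keys and the sample keys by prefix sums. Give each of them $\lfloor\log n\rfloor$ processors, and find its $\delta$ by a $\lfloor\log n\rfloor$-ary search among the splitters. Then discard the dummy keys, sort the $N$ keys by $\delta$, and make the array compact. By Fact~\ref{f:crcw}, this takes $O(hB+\log n/\log\log n)$ rounds. By (\ref{eq:small}) and Lemma~\ref{lem:finish}, the whole call takes $O(hD)$ rounds. This proves (\ref{eq:goal}).

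If $B\le\log n/(\log\log n)^2$, then $d\,2^\varphi\ge d\log n\ge r$, and (\ref{eq:goal}) matches Lemma~\ref{lem:randlb}. We obtain the following theorem.

\begin{theorem}
\label{th:crcw}
A randomized CRCW PEM with $p\le n$ sorts in
\[
O\left(\frac{h\log n}{\min\{\log r,\ \log d+\sqrt{(\log n)/B}\}}\right)
\]
expected I/O rounds. If $B\le\log n/(\log\log n)^2$, the randomized complexity of comparison-based sorting on this model is $\Theta(h\log n/\log r)$.
\end{theorem}

\begin{corollary}
On a CRCW PEM with $B=o(\log n)$, $p=n$ and $m=\omega(1)$, randomized sorting is asymptotically faster than deterministic sorting. If $B=\Omega(\log n)$, the two complexities agree up to a constant factor for all $m$ and all $p\le n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{th:det} and~\ref{th:crcw}. For the second, note that an execution on a fixed input becomes a CREW program once its unsuccessful writes are deleted. Fact~\ref{f:perm} then gives $\Omega(h\log n/\log d)$ rounds on some input, whatever the random choices.
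\end{proof}

\section{Sorting on CREW PEM}
\label{sec:crew}

Mailboxes need concurrent writes. On a CREW PEM we replace them by small teams of processors, connected as a butterfly.

Here (\ref{eq:assume}) gives $B\log f\le h<f$. Let $D$ be the largest integer with $(D+1)f^{D+3B}\le p$, and put
\[
q=f^D,\qquad P=\left\lfloor\frac p{(D+1)q}\right\rfloor,\qquad G=\left\lceil\frac n{qD}\right\rceil.
\]
Then $D=\Theta(\log n/\log f)$ and $f^{3B}\le P<2f^{3B+1}$. It follows, for $f_0$ large enough, that
\begin{equation}
\label{eq:crew}
P\le G=\Theta(hP),\qquad\log G=O(h),\qquad\log n=O(hD),\qquad DG\ge p/q\ge Df^3\ge8\log n.
\end{equation}
Form $(D+1)q$ {\em teams} of $P$ processors, named $(j,a)$ for $0\le j\le D$ and $a\in[f]^D$. We call $j$ the level and $a$ the address of the team.

\subsection{Some Basic Team Algorithms}

\begin{lemma}
\label{lem:team}
Let $G\le y\le G\log^2n$. In $O(hy/G)$ rounds and with exclusive writes, a team can
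\begin{itemize}
\item[(a)] sort at most $y$ blocks by integer tags of $O(\log y)$ bits;
\item[(b)] concatenate at most $P$ compact arrays, with at most $yB$ records in all, given their positions and lengths;
\item[(c)] sort a compact array of at most $yB$ records by labels in $[f]$.
\end{itemize}
\end{lemma}

\begin{proof}
Each of $y/P$, $B$, $\log P$ and $\log y$ is $O(hy/G)$. For the last of these, use $\log y\le\log G+y/G$.

(a) Form the pairs (tag, block index), padding their number to a multiple of $t=\lceil\log y\rceil$. Since $\log y=O(h+\log\log n)=O((\log n)^{1/4})$, a list of $t$ pairs fits into one integer of $O(\log n)$ bits. Pack the pairs in this way, sort them by Fact~\ref{f:aks}, and unpack them. This takes $O(t)$ rounds with $\lceil y/t\rceil$ virtual processors, each with $O(1)$ cells of state. The team simulates it in $O(y/P+t)$ rounds. Finally, copy each block to its place.

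(b) Use prefix sums to discard the empty arrays and to find the offsets of the others. Call an output block {\em inner} if a single array fills it. It can be built with two reads. Give each array one virtual processor for every $\lceil y/P\rceil$ of its inner blocks, rounding up. This needs at most $2P$ virtual processors, which are allocated by prefix sums and binary search. In any other output block, the array that supplies the first cell ends inside the block. One processor assigned to that array builds the block with $O(B)$ reads. The total is $O(y/P+\log P+B)$ rounds.

(c) Tag each full block with the sequence of its $B$ labels, which has $B\log f\le\log y$ bits. Sort the blocks by (a), and cut the result into groups of $B$ blocks. All but at most $f^B$ of the groups consist of $B$ blocks with the same tag. One processor reads such a group and transposes it as a $B\times B$ matrix. Each block that it writes then has a single label. Sort these blocks by label, using (a), to obtain at most $f$ runs.

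At most $f^BB^2+B$ records remain; treat each as an array of length one. We now have at most $f+f^BB^2+B\le f^{3B}\le P$ arrays, each with a single label. Sort their descriptions by label using (a), and concatenate the arrays using (b).
\end{proof}

\subsection{Choosing the splitters}

Let $s=\lfloor p/q\rfloor\ge8\log n$. Draw $sq$ keys uniformly with replacement, and sort them in $O(\log n)$ rounds by Cole's algorithm \cite{Cole}. Let $z_i$ be the sample of rank $is$.

A fixed set of $\lceil2N/q\rceil$ keys receives at most $s$ samples with probability at most $e^{-s/4}\le n^{-2}$. So, with probability $1-o(1)$, every $\lceil2N/q\rceil$ keys of consecutive ranks receive more than $s$ samples, and hence include a splitter. Only the largest key of a stratum can be a splitter. Thus no stratum has more than $3N/q$ keys. Fix such splitters.

In Step~2, each processor of team $(j,a)$ with $j<D$ reads the splitters of the node $a_1\cdots a_j$. This takes $O(f)=O(D)$ rounds.

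\subsection{Routing in waves}

An {\em item} is either a whole block, of weight 1, or a single record, of weight $1/B$. Each item has a source $\sigma\in[f]^D$, a destination $\delta\in[f]^D$ and a {\em wave} $w\in\{1,\ldots,D\}$. At level $j$ it visits the team with address $\delta_1\cdots\delta_j\sigma_{j+1}\cdots\sigma_D$. The {\em task} $(j,a,w)$ handles the items of wave $w$ at team $(j,a)$. Its {\em load} is their total weight. For $j\ge1$, its {\em suppliers} are the $f$ tasks $(j-1,a',w)$ in which $a'$ agrees with $a$ outside digit $j$.

\barline
\noindent{\bf Procedure {\sc Route}}

\ip For each $\sigma$ and $w$, an array of the items with source $\sigma$ and wave $w$.

\op For each $\delta$, an array of the items with destination $\delta$.

\noindent Each team $(j,a)$ does the following for $w=1,\ldots,D$, at its own pace.
\begin{description}
\item[Collect:] If $j=0$, take the given array. Otherwise, wait until all the suppliers have raised their flags, and concatenate their runs with label $a_j$.
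\item[Split:] If $j<D$, label each item with digit $j+1$ of its destination, sort the items by label, and record the limits of the $f$ runs. If $j=D$, append the items to the output array.
\item[Signal:] Raise the flag of task $(j,a,w)$.
\end{description}
\barline

A team writes only in its own region of the shared memory, so all writes are exclusive. It can test $f$ flags in $O(\log f)=O(h)$ rounds. By Lemma~\ref{lem:team}, a task of load $\ell$ ends $O(h(1+\ell/G))$ rounds after its suppliers and the preceding task of its team have all ended. A team that meets a load beyond the range of that lemma stops, and the call fails.

Step~3 calls {\sc Route} twice.
\begin{enumerate}
\item In the first call the items are the input blocks. They are dealt to the $qD$ pairs (source, wave) in a fixed way, at most $G$ to each pair. Their destinations are independent and uniform.
\item In the second call the items are the keys. A key takes as its source the address to which the first call delivered its block. Each block draws an independent uniform wave, shared by its keys. The destination of $x$ is $\delta(x)$. A team of level $j$ finds digit $j+1$ from the splitters that its processors hold.
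\end{enumerate}

A {\em chain} is a sequence of $2D$ tasks that starts at level 0 in wave 1 and ends at level $D$ in wave $D$. Each task in it is followed either by the next task of the same team or by a task that it supplies. If a chain starts at address $b$ and ends at address $a$, its address at level $j$ is $a_1\cdots a_jb_{j+1}\cdots b_D$. So there are at most $q^24^D\le n^3$ chains.

\begin{lemma}
\label{lem:chain}
In each call, with probability at least $1-1/n$, every chain has total load at most $19DG$.
\end{lemma}

\begin{proof}
Consider a task of level $j$. In the first call, at most $f^jG$ blocks can visit it, each with probability $f^{-j}$. In the second call, at most $f^{D-j}\cdot3N/q$ keys can visit it, each with probability $f^{-(D-j)}/D$. In both cases its expected load is at most $3G$.

Fix a chain from $b$ to $a$. Let $Z$ be the number of its tasks that a given item visits, and condition on the wave $w$ of the item. The tasks of the chain in wave $w$ occupy an interval of levels. The item visits the one at level $j$ if and only if
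\[
\delta_1\cdots\delta_j=a_1\cdots a_j\qquad\mbox{and}\qquad
\sigma_{j+1}\cdots\sigma_D=b_{j+1}\cdots b_D.
\]
In the second call $\delta$ is fixed, and the first condition selects a subinterval. If this is empty, then $Z=0$. Otherwise let $j^*$ be its highest level. Then $Z\ge1$ holds exactly when the second condition holds at $j^*$, and $Z\ge k$ requires it to hold at $j^*-k+1$. As $\sigma$ is uniform,
\[
\Pr[Z\ge k]\le f^{1-k}\Pr[Z\ge1].
\]
In the first call the same inequality follows by exchanging $\sigma$ and $\delta$, and using the lowest level. It remains true after averaging over $w$. Since $f\ge4$,
\[
\E2^Z=1+\sum_{k\ge1}2^{k-1}\Pr[Z\ge k]\le1+2\E Z.
\]

Let $Z_i$ be the contribution of the $i$-th input block to the load $L$ of the chain. It is the average of $Z$ over the items of the block. By convexity, $\E2^{Z_i}\le1+2\E Z_i$. The $Z_i$ are independent, and $\E L\le6DG$. Hence
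\[
\E2^L\le e^{2\E L}\le e^{12DG}\le2^{18DG}.
\]
By Markov's inequality and (\ref{eq:crew}), $\Pr[L>19DG]\le2^{-DG}\le n^{-8}$. A union bound over the chains completes the proof.
\end{proof}

Suppose that the conclusion of the lemma holds for both calls. Every task lies on a chain, so all loads are within the range of Lemma~\ref{lem:team}. In either call, start from a task that ends last. Repeatedly move to whichever of its suppliers and its team's preceding task ended last. This traces a chain backwards. The call therefore takes $O(h(2D+19D))=O(hD)$ rounds.

The $D$ tasks of a team of level $D$ lie on a common chain. So the first call delivers at most $19DG$ blocks to each address. By Lemma~\ref{lem:team}(a) with $y=19DG$, they can be sorted by their new waves in $O(hD)$ rounds. This prepares the input of the second call.

After the second call, all $p$ processors concatenate the $q$ output arrays by the method of Lemma~\ref{lem:team}(b), in $O(h+\log p+B)$ rounds. Finally, $\log(n/q)\le\log(DG)=O(h+\log\log n)=O(D)$, so Step~4 takes $O(hD)$ rounds. This proves (\ref{eq:goal}). With Lemma~\ref{lem:randlb}, we obtain the following theorem.

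\begin{theorem}
\label{th:crew}
A randomized CREW PEM with $p\le n$ sorts in
\[
O\left(\frac{h\log n}{\min\{\log r,\ \log d+h/B\}}\right)=O\left(B\log n+\frac{h\log n}{\log r}\right)
\]
expected I/O rounds. If $B=O(1)$, or if $h\ge B\log r$, the randomized complexity of comparison-based sorting on this model is $\Theta(\log n+h\log n/\log r)$.
\end{theorem}

\begin{corollary}
On a CREW PEM, the number of processors needed to sort in $O(\log n)$ rounds is $\Theta(n)$ for deterministic algorithms, whatever $M$ and $B$ are. For randomized algorithms and $B=O(1)$, it is $\Theta(n/\log\min\{m,\log n\})$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:det}, a deterministic algorithm exists exactly when $h=O(\log d)$, that is, when $h=O(1)$. By Theorem~\ref{th:crew}, a randomized one exists exactly when $h=O(\log r)$, that is, when $h=O(\log\min\{m,\log n\})$.
\end{proof}

\rem For constant $B$, the count of $n/\log m$ processors allowed by the lower bound in \cite{SPS} is thus attained with randomization exactly when $m=(\log n)^{O(1)}$.

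\section{Sorting on the Parallel Comparison Model with Memory}
\label{sec:pcm}

Let there be $n$ keys and $\alpha n$ processors, where $1\le\alpha\le n$. Two rounds of this model simulate one round of PCM. So $O(\log n/\log(1+\alpha))$ rounds suffice deterministically \cite{AAV}. The proof of Lemma~\ref{lem:detlb} applies with $B=1$ and $h=1/\alpha$, and shows that $\log n/\log(e(1+\alpha))$ rounds are necessary.

With randomization, $O(\log n/\log(\alpha\log n))$ rounds suffice. For $\alpha\ge\log n$, this is the deterministic bound. For $\alpha<\log n$, simulate the algorithm of Theorem~\ref{th:crcw} with $B=1$, $p=n$ and $m\ge\log n$.

Conversely, suppose that an algorithm takes $T\le\log n$ expected rounds. Restart it with empty memories whenever it has run for $\lceil2T\rceil$ rounds. It still takes $O(T)$ expected rounds, and it now makes $O(\alpha n\log n)$ comparisons per round. A randomized PCM algorithm with $\beta n\ge n$ comparisons per round needs $\Omega(\log n/\log(1+\beta))$ expected rounds \cite{AA,Boppana}. Hence $T=\Omega(\log n/\log(\alpha\log n))$. This proves the following.

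\begin{theorem}
On PCM with memory, with $\alpha n$ processors and $1\le\alpha\le n$, sorting $n$ keys takes $\Theta(\log n/\log(1+\alpha))$ rounds deterministically, and $\Theta(\log n/\log(\alpha\log n))$ expected rounds with randomization.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

Spare memory speeds up comparison-based sorting on PEM only in combination with randomization. For $p\le n$, we have established the following tight bounds on the number of I/O rounds:
\begin{enumerate}
\item $\Theta(h\log n/\log d)$ for deterministic algorithms, for every $B$;
\item $\Theta(h\log n/\log r)$ for randomized CRCW algorithms, when $B\le\log n/(\log\log n)^2$;
\item $\Theta(\log n+h\log n/\log r)$ for randomized CREW algorithms, when $B=O(1)$ or $h\ge B\log r$.
\end{enumerate}
The same separation holds on PCM with memory when $\alpha=(\log n)^{o(1)}$.

Our randomized bounds need not match in two ranges, both with $B=o(\log n)$. One is the CRCW PEM with $B>\log n/(\log\log n)^2$. The other is the CREW PEM with unbounded $B$ and $h<B\log r$. In both, the remaining gap is at most a factor of $O(\log\log n)$.

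\end{document}
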